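# The Batch Size of Selective Sampling for Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Outline.** The S⁵C algorithm of Matsushima and Brbić [1] chooses each subsample among all $N$ data points after examining a random batch of only $B$ residuals. How large must $B$ be for its choices to compete with the best $k$ subsamples? For a fixed small regularization parameter and every $B$, we determine the worst-case number of iterations needed to come within $\varepsilon$ of the best objective value, up to a constant factor in $\varepsilon$. If $B$ is below order $\varepsilon^{-2}$, no bound independent of $N$ exists. Above that order, there is a bound independent of both $N$ and the dimension. The count falls to its minimum order $k/\varepsilon$ exactly when $B=\Omega(\varepsilon^{-2}k\log k)$. Section A states the result. Section B proves the upper bound for arbitrary data, and Section C proves the lower bound. Section D treats uniform sampling and false connections. The letters $c,C$ denote positive absolute constants whose values may change.

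## Section A: S⁵C algorithm and its batch size

### Selection rule

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^M$ be unit vectors and let $0<\lambda<1$. For $S\subset[N]$, put

$$f_i(S)=\min_{\operatorname{supp}\boldsymbol\beta\subset S\setminus\{i\}}\ \frac12\Big\|\mathbf x_i-\sum_j\beta_j\mathbf x_j\Big\|^2+\lambda\|\boldsymbol\beta\|_1,\qquad F(S)=\frac1N\sum_i f_i(S). \tag{1}$$

Sparse subspace clustering (SSC) [2] is the case $S=[N]$. The function $F$ is nonincreasing, and we write $F_k=\min_{|A|\le k}F(A)$.

Let $\mathbf r_i=\mathbf x_i-\sum_j\beta_j\mathbf x_j$ be the optimal residual, which is unique. Since $f_i\le1/2$, we have $\|\mathbf r_i\|\le1$, and every minimizer satisfies $\|\boldsymbol\beta\|_1\le1/(2\lambda)$. Define

$$g_{ji}=(|\langle\mathbf x_j,\mathbf r_i\rangle|-\lambda)_+\ \ (j\ne i),\qquad g_{ii}=0,\qquad Q_j(I)=\sum_{i\in I}g_{ji}^2 .$$

Optimality gives $g_{ji}=0$ for $j\in S$.

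Algorithm 1 of [1] starts from $S_0=\varnothing$. Each iteration draws a fresh uniform $B$-subset $I\subset[N]$. It finds the index $j_+\notin S$ maximizing $Q_j(I)/|I\setminus\{j\}|$ and adds it if this score is positive. We read $0/0$ as $0$ and break ties by any fixed rule. In particular,

$$Q_{j_+}(I)\ge\tfrac12\max_jQ_j(I). \tag{2}$$

Let $S_T$ be the set after $T$ iterations.

### Iteration complexity

Let $T^*$ be the least $T\ge1$ such that $\mathbb E F(S_T)\le F_k+\varepsilon$ for every data set with $N\ge B$, in every dimension. Set $T^*=\infty$ if there is no such $T$. Define

$$y=\frac{k\log k}{B},\qquad H(\gamma)=(1+y)\max\Big\{1,\frac{k}{\gamma^2B}\Big\},\qquad 
\Phi(\gamma)=\begin{cases}\infty,&B<\gamma^{-2},\\[2pt] \dfrac k\gamma\,H(\gamma)^{1/\gamma^2},&B\ge\gamma^{-2}.\end{cases}$$

**Theorem 1.** *Let $\lambda\le1/33$, $0<\varepsilon\le\lambda^2/20$ and $k\ge2/(\lambda\varepsilon)$. For every $B\ge1$,*

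$$\Phi(96\varepsilon/\lambda^2)\ \le\ T^*\ \le\ \Phi(c\lambda^2\varepsilon).$$

The formula has three thresholds. In the table and the paragraph after it, constants depend on $\lambda$.

| Batch size | Iterations $T^*$ |
|---|---|
| $B\le c/\varepsilon^2$ | $\infty$ |
| $C/\varepsilon^2\le B\le ck/\varepsilon^2$ | finite, but at least $2^{c/\varepsilon^2}$ |
| $B\ge Ck/\varepsilon^2$ | $O(k^2/\varepsilon)$ |
| $B\ge Ck\log k/\varepsilon^2$ | $\Theta(k/\varepsilon)$ |

Conversely, $T^*=O(k/\varepsilon)$ forces $B=\Omega(\varepsilon^{-2}k\log k)$. For fixed $\varepsilon$ and $B=\lceil k^x\rceil$ with $0<x<1$, we get $T^*=k^{1+\Theta((1-x)/\varepsilon^2)}$ as $k\to\infty$.

The algorithm solves $BT+N$ LASSO problems with at most $T$ variables and spends $O(BTNM)$ operations on scores. The guarantee therefore holds in time linear in $N$.

We do not determine the sharp dependence on $\lambda$. Our hard instances are high-dimensional, so they do not rule out good behavior of $B=1$ on noiseless low-dimensional subspaces.

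### Earlier work

The guarantees stated in [1] concern subspace detection on noiseless data. They are argued for $B=1$, they are the same for uniform sampling, and they do not bound $F$. We do not use them.

Exemplar selection [3] uses a closely related cost, with subspace guarantees for independent subspaces. Greedy dictionary selection [4, 5, 6] keeps exactly $k$ atoms under a hard sparsity constraint, with guarantees depending on coherence or restricted condition numbers. Our upper bound permits extra atoms and an additive error, but needs neither assumption. Dimension-free guarantees with extra atoms are known for convex hull approximation when each step uses all the data [7].

The closest work on batches is Schwartzman's mini-batch greedy algorithm [8]. It assumes submodularity, and its batch sizes grow with the number of candidates, which here is $N$. I know of no earlier bound on the trade-off between $B$ and $T$ for (1).

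### Probability facts

For $Z\sim\operatorname{Bin}(B,p)$,

$$\tfrac12\min\{1,Bp/m\}^m\ \le\ \mathbb P\{Z\ge m\}\ \le\ (eBp/m)^m. \tag{3}$$

The upper bound is Chernoff's and holds for real $m>0$. The lower bound holds for integers $1\le m\le B$. Indeed, $\operatorname{Bin}(B,m/B)$ has median $m$ [9], and if $p<m/B$ we obtain $Z$ by keeping each success with probability $Bp/m$.

The counts $Y_a$ of disjoint groups in a sample, with or without replacement, are negatively associated [10]. Hence

$$\mathbb P\{\max_aY_a<m\}\le\exp\Big(-\sum_a\mathbb P\{Y_a\ge m\}\Big). \tag{4}$$

## Section B: Upper bound for arbitrary data

**Theorem 2.** *Let $\lambda,\varepsilon\in(0,1)$, $k\ge2/(\lambda\varepsilon)$ and $N\ge B\ge688/(\lambda\varepsilon)^2$. For all unit-norm data and all $T\ge1$,*

$$\mathbb EF(S_T)\le F_k+\frac\varepsilon2+\frac{Ck}{\lambda^2T}\,H(\lambda\varepsilon/40)^{C/(\lambda\varepsilon)^2}.$$

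The proof uses four lemmas. Lemma 1 relates scores to the objective. Lemmas 2 and 3 show that a high batch score yields progress on the whole data set, however many candidates there are. Lemma 4 shows that high scores occur often enough.

In these lemmas $S$ is fixed. We write $q_j=Q_j([N])/N$. We set $q_+=q_{j_+}$ if the next iteration adds a point, and $q_+=0$ otherwise.

The first lemma is the usual argument for greedy sparse optimization, as in [11].

**Lemma 1.** *For $j\notin S$, we have $F(S)-F(S\cup\{j\})\ge q_j/2$. For nonempty $A\subset[N]$, the numbers $G_i=\max_{j\in A}g_{ji}$ satisfy*

$$\frac1N\sum_iG_i\ge2\lambda\,(F(S)-F(A)).$$

*Proof.* Giving $\mathbf x_j$ the coefficient $g_{ji}\operatorname{sign}\langle\mathbf x_j,\mathbf r_i\rangle$ lowers the $i$-th objective by $g_{ji}^2/2$. This proves the first claim.

The optimality conditions give $f_i(S)=\langle\mathbf r_i,\mathbf x_i\rangle-\|\mathbf r_i\|^2/2$. Since $\|\mathbf v\|^2/2\ge\langle\mathbf r_i,\mathbf v\rangle-\|\mathbf r_i\|^2/2$ for all $\mathbf v$, every $\boldsymbol\beta$ satisfies

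$$\frac12\Big\|\mathbf x_i-\sum_j\beta_j\mathbf x_j\Big\|^2+\lambda\|\boldsymbol\beta\|_1\ge f_i(S)+\sum_j|\beta_j|\big(\lambda-|\langle\mathbf x_j,\mathbf r_i\rangle|\big). \tag{5}$$

Taking $\boldsymbol\beta$ optimal for $A$ gives $f_i(A)\ge f_i(S)-G_i/(2\lambda)$. □

The next lemma compares a batch with a larger ghost sample, a device of Vapnik and Chervonenkis. Its net comes from a greedy iteration, in the spirit of Zhang [12]. Adding the squared errors over all scales is an elementary counterpart of the chaining used by Talagrand and by Guédon and Rudelson [13]. General bounds for smooth losses [14] have a polylogarithmic additive term. We need that term to stay bounded when the ghost sample has size $B^2$, for example.

**Lemma 2.** *Let $(\mathbf r_i)_{i\in J}$ be $n$ vectors of norm at most one, and put $w_i(\mathbf u)=(|\langle\mathbf u,\mathbf r_i\rangle|-\lambda)_+$. Let $I$ be a uniform $B$-subset of $J$. Let $h$ be a positive integer such that $\delta=(4B/n)^h$ satisfies $6n^2\delta\le1$. With probability at least $1-2\delta$,*

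$$\sum_{i\in I}w_i(\mathbf u)^2\le2\sum_{i\in J\setminus I}w_i(\mathbf u)^2+17h\qquad\text{for all }\|\mathbf u\|\le1. \tag{6}$$

*Proof.* The hypothesis implies $n>4B$. Let $V_t$ consist of all sums of $t-1$ terms $\alpha\mathbf r_i$, where $i\in J$ and $\alpha\in[-1,1]$ is a multiple of $1/n$. Then $|V_t|\le(3n^2)^{t-1}$.

For $t\ge1$ with $ht<B$ and $\mathbf v\in V_t$, let $J(\mathbf v,t)$ contain the $2ht$ indices with largest $w_i(\mathbf v)$, with ties broken by index. This set does not depend on $I$, so

$$\mathbb P\{|I\cap J(\mathbf v,t)|\ge ht\}\le\binom{2ht}{ht}(B/n)^{ht}\le\delta^t .$$

Outside an event of probability at most $\sum_{t\ge1}(3n^2)^{t-1}\delta^t\le2\delta$, every such intersection has fewer than $ht$ elements. We prove (6) in that case.

Fix $\mathbf u$ and set $\mathbf v_1=\mathbf 0$. Given $\mathbf v_t$, choose $i\in J$ for which $d_t=\langle\mathbf u-\mathbf v_t,\mathbf r_i\rangle$ has the largest absolute value. Round $d_t$ toward zero to a multiple $\alpha$ of $1/n$, and put $\mathbf v_{t+1}=\mathbf v_t+\alpha\mathbf r_i$. Then

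$$\|\mathbf u-\mathbf v_{t+1}\|^2\le\|\mathbf u-\mathbf v_t\|^2-d_t^2+(d_t-\alpha)^2,\qquad |d_t-\alpha|\le\min\{|d_t|,1/n\}.$$

The distance therefore never exceeds one, and

$$\mathbf v_t\in V_t,\qquad \sum_{t\le n}d_t^2\le2,\qquad \max_{i\in J}|w_i(\mathbf u)-w_i(\mathbf v_t)|\le|d_t|.$$

List the values $w_i(\mathbf u)$ in decreasing order as $a_1,a_2,\dots$ on $I$ and $b_1,b_2,\dots$ on $J\setminus I$. Suppose $ht<B$. One of the indices carrying $a_1,\dots,a_{ht+1}$ lies outside $J(\mathbf v_t,t)$, while at least $ht$ indices of $J\setminus I$ lie inside. Comparing their values at $\mathbf v_t$ gives $a_{ht+1}\le b_{ht}+2|d_t|$. Summing in blocks of length $h$,

$$\sum_la_l^2\le h+h\sum_{t\ge1:\,ht<B}(2b_{ht}^2+8d_t^2)\le17h+2\sum_lb_l^2 .\qquad\square$$

**Lemma 3.** *Let $h\ge4$ be an integer, and suppose $\mathbb P\{\max_jQ_j(I)\ge42h\}\ge p>0$. Then*

$$\mathbb Eq_+\ge\frac{ph}{10B}\Big(\frac{p}{96B^2}\Big)^{2/h}.$$

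*Proof.* Put $D=(96B^2/p)^{2/h}$ and $n=\lceil4BD\rceil\le5BD$. It suffices to show $\mathbb Eq_+\ge ph/(2n)$.

By (2), with probability at least $p$ a point is added and $Q_{j_+}(I)\ge21h$. If $N<n$, then $q_+\ge21h/n$ on this event, and we are done.

Otherwise, extend $I$ to a set $J$ by drawing $n-B$ further indices uniformly without replacement. Given $J$, the set $I$ is a uniform $B$-subset of it. With $\delta=(4B/n)^h$,

$$6n^2\delta=96B^2(4B/n)^{h-2}\le96B^2D^{-h/2}=p .$$

By Lemma 2, inequality (6) fails with probability at most $p/2$.

Apply (6) to $\mathbf u=\mathbf x_{j_+}$. We have $w_i(\mathbf u)=g_{j_+i}$ except possibly at $i=j_+$, where $w_i(\mathbf u)\le1$. So, with probability at least $p/2$, a point is added and

$$21h\le2\big(Q_{j_+}(J\setminus I)+1\big)+17h,$$

which implies $Q_{j_+}(J\setminus I)\ge h$. Given $I$, the index $j_+$ is fixed, and each index outside $I$ enters $J$ with probability $(n-B)/(N-B)\le n/N$. Hence $n\,\mathbb Eq_+\ge ph/2$. □

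**Lemma 4.** *Let $0<\gamma\le1/2$, $k\ge1/\gamma$ and $B\ge172/\gamma^2$. Suppose that $\frac1N\sum_iG_i\ge2\gamma$ for some $A$ with $|A|\le k$. Then*

$$\mathbb Eq_+\ge\frac{c\gamma^2}{k}\,H(\gamma/20)^{-C/\gamma^2}.$$

*Proof.* Write $H=H(\gamma/20)$, $\kappa=\max\{\log k,172/\gamma^2\}$ and $z=k\kappa/B$. The sum $W=\sum_{i\in I}G_i^2$ satisfies

$$W\le k\max_jQ_j(I),\qquad\mathbb EW\ge4\gamma^2B,\qquad\operatorname{Var}W\le\mathbb EW. \tag{7}$$

The last inequality holds because the summands lie in $[0,1]$ and are sampled without replacement.

*Case 1: $z\le1$.* By (7) and Chebyshev's inequality, $\max_jQ_j(I)\ge2\gamma^2B/k$ with probability at least $1/2$. So Lemma 3 applies with $p=1/2$ and $h=\lfloor\gamma^2B/(21k)\rfloor\ge8$. We have $h/B\ge\gamma^2/(42k)$, and hence $B\le42hk^3$. Consequently,

$$\frac2h\log(192B^2)\le C+\frac{12\log k}{h}\le C+\frac{504y}{\gamma^2}.$$

Since $y\le1$, we have $y\le2\log(1+y)\le2\log H$, and the claim follows.

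In the remaining cases $z>1$, which implies $H\ge\max\{2,z\}$.

*Case 2: $z>1$ and $N<8k\kappa$.* By (2) and (7), $\mathbb Eq_+\ge\mathbb EW/(2kN)\ge\gamma^2/(4kz)$. This suffices.

*Case 3: $z>1$ and $N\ge8k\kappa$.* There is a $\theta\in[\gamma,1]$ such that at least a fraction $\rho=\gamma^2/\theta^2$ of the indices have $G_i\ge\theta$. Otherwise the mean of the $G_i$ would be at most $\gamma+\int_\gamma^1\gamma^2\theta^{-2}d\theta<2\gamma$. Set

$$\Lambda=\log(8z),\qquad h=\max\Big\{4,\Big\lfloor\frac{\gamma^2\log k}{43\Lambda}\Big\rfloor\Big\},\qquad m=\Big\lceil\frac{42h}{\theta^2}\Big\rceil .$$

Then $2<\Lambda\le\min\{3z,4\log H\}$ and

$$m\le\frac{43h\rho}{\gamma^2}\le\rho\max\Big\{\frac{172}{\gamma^2},\frac{\log k}{\Lambda}\Big\}\le\rho\kappa. \tag{8}$$

Also $m\le B$. This is immediate if the first term attains the maximum in (8). Otherwise $\Lambda<\log k$, so $z<k$ and $B>\kappa$.

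Assign each index with $G_i\ge\theta$ to some $j\in A$ with $g_{ji}\ge\theta$. Split each resulting class into groups of size

$$\nu=\lfloor\rho N/(2k)\rfloor\ge\rho N/(4k)\ge2m.$$

Fewer than $k\nu$ indices are left over, so we obtain at least $k$ groups. If $I$ contains $m$ members of one group, then $\max_jQ_j(I)\ge m\theta^2\ge42h$.

Draw $I$ sequentially. Until a given group has been hit $m$ times, each draw hits it with conditional probability at least $(\nu-m)/N\ge\rho/(8k)$. By (8), $B\rho/(8km)\ge e^{-\Lambda}$. Thus, by (3), the group receives $m$ hits with probability at least $e^{-m\Lambda}/2$. By (4) and (8), some group does so with probability at least

$$1-\exp\big(-\tfrac k2e^{-m\Lambda}\big)\ge\tfrac14e^{-172\Lambda/\gamma^2}=:p .$$

It remains to estimate the other factors in Lemma 3. From $h\ge4$, $h\ge\gamma^2\log k/(86\Lambda)$ and $\Lambda\le3z$, we get

$$\frac hB=\frac{hz}{k\kappa}\ge\frac{\gamma^2}{258k}.$$

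Since $B<k\kappa\le172k^3$ and $k\ge2$, we also have $\frac2h\log(96B^2)\le C\Lambda/\gamma^2$. Lemma 3 gives $\mathbb Eq_+\ge c(\gamma^2/k)e^{-C\Lambda/\gamma^2}$, and $\Lambda\le4\log H$ finishes the proof. □

### Proof of Theorem 2

*Proof.* Let $A$ attain $F_k$, and put $\Delta_t=F(S_t)-F_k\le1/2$. Whenever $\Delta_t\ge\varepsilon/2$, Lemma 1 shows that Lemma 4 applies with $\gamma=\lambda\Delta_t$. Both $H$ and $\Delta_t$ are nonincreasing, so in all cases

$$\mathbb E[\Delta_t-\Delta_{t+1}\mid S_t]\ge a\,(\Delta_t-\varepsilon/2)_+^2,\qquad a=\frac{c\lambda^2}{k}H(\lambda\varepsilon/40)^{-C/(\lambda\varepsilon)^2}.$$

Put $u_t=\mathbb E\Delta_t-\varepsilon/2$, and assume $u_T>0$, since otherwise we are done. Jensen's inequality gives $u_{t+1}\le u_t-au_t^2$ for $t<T$. Hence $1/u_{t+1}\ge1/u_t+a$, and $u_T\le1/(aT)$. □

## Section C: Lower bound

**Theorem 3.** *Let $\lambda\le1/33$, $0<\eta=\varepsilon/\lambda^2\le1/20$ and $k\ge1/\eta$. If $B<\eta^{-2}$, then $T^*=\infty$. For every $B$,*

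$$T^*>\frac18\Big(\frac{k}{6\eta^2B}\Big)^{1/\eta^2} \tag{9}$$

*and*

$$T^*>\frac{k}{96\eta}(1+y)^{1/(96\eta^2)}. \tag{10}$$

The hard data contain *hubs*, each slightly useful to many points, and *decoys*, each much more useful to a few. Two lemmas reduce the algorithm to a comparison of their counts in a batch.

Put $k_0=k-2$ and $\alpha=\sqrt{1-2\eta^2}\ge1-2\eta^2$. Let $K,R$ be positive integers. Take orthonormal vectors $\mathbf p_1,\mathbf p_2$, $\mathbf e_a$ for $a\in[k_0]$, $\mathbf z_b$ for $b\in[K]$, and $\mathbf o_i$ for $i\in[k_0KR]$. The data consist of:

- the points $\mathbf p_1,\mathbf p_2$ and the decoys $\mathbf z_b$;
- the hubs $\mathbf v_a=\alpha\mathbf p_1+\eta(\mathbf e_a-\mathbf p_2)$;
- $R$ *ordinary* points of each type $(a,b)$, each with its own $\mathbf o_i$:

$$\mathbf x_i=\lambda(4\mathbf p_1+3\mathbf p_2+2\mathbf e_a+2\mathbf z_b)+\sqrt{1-33\lambda^2}\,\mathbf o_i .$$

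All these are unit vectors. We identify points with their indices.

**Lemma 5.** *Suppose all batches consist of ordinary points. The first two iterations select $\mathbf p_1$ and $\mathbf p_2$, and no ordinary point is ever selected.*

*If $S$ contains $\mathbf p_1,\mathbf p_2$ and no ordinary point, and $i$ has type $(a,b)$, then $g_{ji}=0$ with two exceptions. It equals $\lambda$ for $j=\mathbf z_b\notin S$, and is at most $\lambda\eta$ for $j=\mathbf v_a\notin S$. Moreover,*

$$f_i(S)=f_0-\Gamma\,\mathbf 1\{\mathbf v_a\in S\}-\frac{\lambda^2}2\mathbf 1\{\mathbf z_b\in S\}, \tag{11}$$

*where $f_0$ and $\Gamma\ge2\lambda^2\eta$ depend only on $\lambda,\eta$.*

*Proof.* Suppose $S$ has no ordinary point. Problem (1) then leaves the $\mathbf o_i$ component unchanged. The rest of the residual has norm at most $\sqrt{33}\lambda$, by comparison with zero coefficients. Its inner product with any other ordinary point is at most $33\lambda^2\le\lambda$ in absolute value. So ordinary points have score zero.

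For $S=\varnothing$, the value of $g_{ji}$ is $3\lambda$ at $\mathbf p_1$ and smaller elsewhere. For $S=\{\mathbf p_1\}$, it is $2\lambda$ at $\mathbf p_2$ and at most $\lambda$ elsewhere. This determines the first two selections.

Now let $\mathbf p_1,\mathbf p_2\in S$. The decoy coordinates separate from the rest of the problem. Selecting $\mathbf z_b$ reduces its residual coordinate from $2\lambda$ to $\lambda$ and saves $\lambda^2/2$. We describe the remaining residual in the coordinates $(\mathbf p_1,\mathbf p_2,\mathbf e_a)$.

If $\mathbf v_a\notin S$, use coefficients $3\lambda$ on $\mathbf p_1$ and $2\lambda$ on $\mathbf p_2$. The residual is $\lambda(1,1,2)$. Its inner product is $\lambda(\alpha+\eta)$ with $\mathbf v_a$ and $\lambda(\alpha-\eta)$ with every other hub. Thus the coefficients are optimal and $g_{ji}$ is as claimed.

If $\mathbf v_a\in S$, put $\tau=(4\alpha+\eta-1)/(1-\eta^2)\in(0,4)$. Use coefficients $\lambda\tau$ on $\mathbf v_a$ and $\lambda(2+\tau\eta)$ on $\mathbf p_2$. The residual $\lambda(4-\tau\alpha,\,1,\,2-\tau\eta)$ has inner product $\lambda$ with both these points. Since

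$$0<\alpha(4-\tau\alpha)=1-\eta+\tau\eta^2\le\alpha,$$

its inner product with $\mathbf p_1$ lies in $[0,\lambda]$. So does its inner product $\lambda(1-2\eta+\tau\eta^2)$ with every other hub. These coefficients are therefore optimal, which proves (11) for some $\Gamma$.

To bound $\Gamma$, move the coefficient $3\lambda$ in the first solution from $\mathbf p_1$ to $\mathbf v_a$. The penalty is unchanged, so

$$\Gamma\ge\frac{\lambda^2}2\big(6-(4-3\alpha)^2-(1+3\eta)^2-(2-3\eta)^2\big)\ge\lambda^2(3\eta-15\eta^2-18\eta^4)\ge2\lambda^2\eta .\qquad\square$$

**Lemma 6.** *Let $T<K$ and $s$ be positive integers, and let $Y\sim\operatorname{Bin}(B,1/k_0)$. Throw $B$ balls independently and uniformly into $K$ bins. Let $\omega$ be the probability that each of $K-T$ prescribed bins receives fewer than $s$ balls. Then $T^*>T$ whenever*

$$T\le\eta K/2,\qquad T\,\mathbb P\{Y\ge s/\eta^2\}\le1/8,\qquad T\omega\le1. \tag{12}$$

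*Proof.* Let $R\to\infty$ with the other parameters fixed. With probability tending to one, all $T$ batches consist of ordinary points. Their types converge in total variation to independent uniform types. The other points contribute $o(1)$ to the average defining $F$, uniformly in $S$. We may therefore compute in this limit.

After the second iteration, Lemma 5 shows that an unselected decoy has $Q_j(I)$ equal to $\lambda^2$ times the count of its type in the batch. For a hub, the factor is at most $\lambda^2\eta^2$. So a hub can be selected only if some hub has count at least $s/\eta^2$, or every unselected decoy has count below $s$.

At least $K-T$ decoys are unselected at each step. By (12), the expected number of selected hubs is at most $k_0/8+1\le k_0/4$.

Let $A$ consist of $\mathbf p_1,\mathbf p_2$ and all hubs, so that $|A|=k$. Applying (11) to $A$ and to $S_T\cup\{\mathbf p_1,\mathbf p_2\}$ gives

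$$\liminf_{R\to\infty}\big(\mathbb EF(S_T)-F(A)\big)\ge\frac34\Gamma-\frac{\lambda^2T}{2K}\ge\frac54\lambda^2\eta>\varepsilon .$$

Thus $T$ iterations fail for some finite $R$. By monotonicity, so do fewer. □

### Proof of Theorem 3

*Proof.* If $s=1$, then $\omega\le T/K$, and taking $K$ large meets the first and third conditions of (12). The probability in the second condition is zero when $B<\eta^{-2}$. In general it is at most $(6\eta^2B/k)^{1/\eta^2}$, by (3) and $k_0\ge k/2$. This proves the first claim and (9).

For (10), let $T_0$ be its right side and let $T\le T_0$ be a positive integer. Put

$$\Lambda=\log(1+y),\qquad m=\frac{12\log k}{\Lambda},\qquad s=\lceil\eta^2m\rceil .$$

The inequalities $y/(1+y)\le\log(1+y)\le y/\sqrt{1+y}$ read

$$e^{-\Lambda}\le\Lambda/y\le e^{-\Lambda/2}. \tag{13}$$

We have $s/\eta^2\ge\max\{m,\eta^{-2}\}$ and $eB/(k_0m)\le\Lambda/y$. By (3) and (13),

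$$\mathbb P\{Y\ge s/\eta^2\}\le e^{-\Lambda(m+\eta^{-2})/4}=k^{-3}e^{-\Lambda/(4\eta^2)} .$$

Since $k\ge1/\eta$, the second condition of (12) holds. If $s=1$, we again take $K$ large and are done.

Suppose $s\ge2$. Then $\eta^2m>1$, so $s\le24\eta^2\log k/\Lambda$ and $\Lambda\le\log k$. By (13),

$$\frac Bs\ge\frac{k\Lambda}{24\eta^2y}\ge\frac{ke^{-\Lambda}}{24\eta^2}\ge1 .$$

Choose $K=\lfloor(B/s)k^{1/(2s)}\rfloor$. Since $\eta^2\le1/96$,

$$K\ge\frac{k}{48\eta^2}\exp\Big(\frac{\Lambda}{48\eta^2}-\Lambda\Big)\ge\frac{2T_0}{\eta}.$$

This gives the first condition of (12), and also $K\ge k$.

By (3), each bin receives at least $s$ balls with probability at least $k^{-1/2}/2\ge K^{-1/2}/2$. Since $K-T\ge K/2$, inequality (4) gives $\omega\le e^{-\sqrt K/4}$. Finally,

$$T\omega\le\frac\eta2Ke^{-\sqrt K/4}\le32e^{-2}\eta<1 .$$

Lemma 6 now yields (10). □

### Proof of Theorem 1

*Proof.* The upper bound follows from Theorem 2 when $c$ is small enough.

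For the lower bound, put $\eta=\varepsilon/\lambda^2$, $\gamma=96\eta$ and $U=k/(\gamma^2B)$. The hypotheses of Theorem 3 hold. If $B<\gamma^{-2}$, it gives $T^*=\infty$, so assume $B\ge\gamma^{-2}$.

If $U\le1+y$, then $H(\gamma)\le(1+y)^2$, and (10) implies $T^*\ge\Phi(\gamma)$.

If $U>1+y$, then $H(\gamma)\le U^2$ and $\gamma^{-2}>\log k$. Hence $e^{1/\eta^2}\ge k^{96^2}\ge8k/\gamma$, and (9) gives

$$T^*>\tfrac18(eU)^{1/\eta^2}\ge\frac k\gamma H(\gamma)^{1/\gamma^2}.\qquad\square$$

## Section D: Uniform sampling and false connections

Appendix D of [1] transfers its subspace detection statements to uniformly chosen subsamples. Theorem 2 has no such counterpart.

**Proposition 4.** *For every $\lambda\in(0,1)$ there are data sets with $N\to\infty$ such that, for each fixed $T$, a uniform $T$-subset $S'_T$ satisfies*

$$\liminf_{N\to\infty}\big(\mathbb EF(S'_T)-F_1\big)\ge(\sqrt\lambda-\lambda)^2/2 .$$

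*Proof.* Take orthonormal vectors $\mathbf p,\mathbf o_1,\dots,\mathbf o_{N-1}$. Let the data be $\mathbf p$ and the points $\sqrt\lambda\,\mathbf p+\sqrt{1-\lambda}\,\mathbf o_i$. The latter have pairwise inner products $\lambda$, so their objectives equal $1/2$ unless $\mathbf p$ is sampled. That event has probability $T/N$. The subsample $\{\mathbf p\}$ lowers each of these objectives by $(\sqrt\lambda-\lambda)^2/2$. □

When full SSC separates the clusters with a margin, the objective also controls false connections. The data need not lie exactly on subspaces.

**Proposition 5.** *Let $\ell(i)$ be cluster labels, and let $\zeta>0$. Suppose the residuals for $S=[N]$ satisfy $|\langle\mathbf x_j,\mathbf r_i\rangle|\le\lambda-\zeta$ whenever $\ell(j)\ne\ell(i)$. Let $(C_{ji})_j$ solve (1) for $S=S_T$. If $T\ge T^*$, then*

$$\mathbb E\,\frac1N\sum_i\sum_{j:\,\ell(j)\ne\ell(i)}|C_{ji}|\le\frac{F_k-F([N])+\varepsilon}{\zeta}.$$

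*Proof.* Apply (5) with $S=[N]$ and $\beta_j=C_{ji}$. Every term of the sum on its right is nonnegative, and those with $\ell(j)\ne\ell(i)$ are at least $\zeta|C_{ji}|$. Average over $i$ and use $\mathbb EF(S_T)\le F_k+\varepsilon$. □
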